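# Crowd Filters: From Blending to Differential Privacy for Every Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two individuals *blend* with respect to a sanitizer if exchanging their data changes its output distribution by at most a factor $e^\epsilon$. Gehrke, Hay, Lui and Pass proved that blending yields differential privacy after random sampling, provided that the sanitizer already ignores everyone who lacks a crowd. Their constructions meet this condition by partitioning the data universe in advance.

We remove both the condition and the partition. For every blending relation, we give a polynomial-time filter that suppresses some records of a database of size at most $N$. *Any* sanitizer respecting the relation, run unchanged on the remaining records, is then $(\epsilon+\gamma,(3+e^\epsilon)\delta)$-differentially private. With probability $1-\delta$, *every* crowd in the database loses only $O(\gamma^{-2}\log^6(N/\delta))$ members, however the crowds overlap. In particular, metric privacy can be upgraded to differential privacy in every metric space, at a cost that does not depend on its size, dimension or diameter.

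## 1 Introduction

An organization that publishes statistics must protect the people whose data it holds. One of the oldest approaches is to hide each person among others who look alike, as in $k$-anonymity [Swe02]. The standard approach today is *differential privacy* [DMNS06], which requires that adding one person to the database barely changes the distribution of the output.

The first approach is attractive because it only needs to conceal small differences. To make a person indistinguishable from her neighbors, a mechanism needs noise on the scale of a neighborhood. To conceal her presence, it ordinarily needs noise on the scale of the whole data universe. *Metric privacy* [CABP13] and *Blowfish privacy* [HMD14] accept the weaker guarantee for this reason. On their own, they do not hide who is in the database.

**Privacy from Blending in a Crowd.** Gehrke, Hay, Lui and Pass [GHLP12] connected the two approaches, following [CM06, LQS11]. They call a mechanism *crowd-blending private* if, in every database, each individual either blends in a crowd of $k$ people or is essentially ignored. They prove that such a mechanism becomes differentially private when its input is a random sample.

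This leaves the designer with the job of making the mechanism ignore the right people. In [GHLP12, LQS11], this is done by fixing a partition of the universe and treating cells with few records separately. But similar records need not lie in the same cell, and in some spaces every partition into small cells breaks up almost every crowd (Proposition 7). This paper asks whether blending suffices when the crowds are simply those that occur in the data.

### 1.1 Towards Crowds That Are Found in the Data

Join two records by an edge if they blend, and call a clique a *crowd*. We would like to suppress a few records so that everyone who remains is hidden. The obvious rules fail.

- Suppose we suppress the records with fewer than $k$ neighbors. The center of a large star survives its leaves, and is then alone.
- Suppose we repeat this until nothing changes. Removing one record from a connected $k$-regular graph then erases the entire output.
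- Suppose we make the thresholds noisy. A single record may be adjacent to very many borderline records, and its small effects on them add up.

**Earlier Approaches.** Thresholded histograms [KKMN09] solve the problem when blending is an equivalence relation. In Euclidean space, hashing gives an approximate reduction to this case [NS18]. FriendlyCore [TCK+22] and the framework of [AL22] allow general notions of closeness, but they need one cluster that holds a majority of the records. (In exchange, FriendlyCore requires privacy only on tightly clustered inputs.) Several clusters can be handled if they are well separated [CKM+21], or, inefficiently, if the space has a locally small cover [AAL24].

Suppression has also been used to stabilize particular estimators [BHS23], to evaluate real-valued black-box functions [LRSS25], and as preprocessing for mechanisms that are already private [MPS26]. To our knowledge, no earlier method preserves all crowds of an arbitrary relation, even with unlimited running time.

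### 1.2 New Database Mechanisms

**Answering Lipschitz Queries with Noise on the Scale of a Crowd.** Suppose the records lie in $Q$ unknown sets of diameter $r$ in an arbitrary metric space. For constant $\epsilon$, we answer $T$ adaptively chosen sums of $[0,1]$-valued Lipschitz functions with error $\widetilde O(Q+r\sqrt T)$. The Gaussian mechanism has error about $\sqrt T$. Privacy holds whether or not the data is clustered.

**Aggregating Without a Majority.** We privatize estimators that succeed with only a small probability, such as a random entry from the output of a list-decoder. Nothing is assumed about where the wrong answers fall. Both results are in Section 4.

### 1.3 From Blending to Differential Privacy

Our main theorem (Theorem 11) gives an efficient filter that sees only the graph of the database. Running any mechanism that respects the relation on the filtered data is differentially private, with nearly the same $\epsilon$. The suppressed records form a union of polylogarithmically many independent sets.

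The filter therefore competes with all anonymizations at once. Suppose that the database, apart from $u$ records, can be split into crowds of size at least $k$. Then the filter suppresses at most $u$ records plus a $\mathrm{polylog}/k$ fraction of the rest. It never needs to find this split.

The construction uses two convex programs. The first reweights the edges so that no record has much influence on the others. It is an entropy-regularized fractional matching, and related regularized programs appear in node privacy and in stable graph algorithms [RS16, KY23]; see also the node-stable projections of [ASS+26]. The second is the classical density decomposition [Fuj80, DCS17] of the reweighted graph.

Together they give each record a score with two properties. A record with a high score has many neighbors whose scores are at least as high, and adding a record moves the vector of all other scores very little. We then exchange the added record for a suppressed neighbor, adapting the exchange argument in [GHLP12, Lemma 14].

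The result has limitations. Unlike the theorem of [GHLP12], it requires the curator to test the relation and to toss secret coins. Our constants are far from practical. Finally, the loss per crowd must be $\Omega(\gamma^{-1}\log(\gamma/\delta))$, and we do not close the gap to our upper bound.

## 2 Preliminaries and Existing Privacy Definitions

A *database* is a multiset of at most $N$ elements of a universe $X$, where $N\ge2$ is public. Records with equal values are regarded as different records. We write $D+t$ and $D-t$ for adding and removing a record.

We write $Z\approx_{\epsilon,\delta}Z'$ if $\Pr[Z\in E]\le e^\epsilon\Pr[Z'\in E]+\delta$ for every event $E$, and the same holds with $Z$ and $Z'$ exchanged. These inequalities extend to expectations of $[0,1]$-valued functions.

**Definition 1.** A mechanism $San$ is **$(\epsilon,\delta)$-differentially private** if $San(D+t)\approx_{\epsilon,\delta}San(D)$ for all $D$ and $t$.

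**Definition 2** (following [GHLP12, HMD14])**.** A *blending relation* $G$ is a reflexive, symmetric relation $\sim$ on $X$. A mechanism $San$ **$(\epsilon,\delta)$-respects** $G$ if $San(D+x)\approx_{\epsilon,\delta}San(D+y)$ for all $D$ and all $x\sim y$.

Every mechanism $(\epsilon,0)$-respects its own relation of $\epsilon$-indistinguishability, as defined in [GHLP12]. This relation is usually not transitive.

The relation $G$ makes each database a graph, in which distinct related records are adjacent. A *crowd* is a clique. A set of records is *$\chi$-colorable* if it is a union of at most $\chi$ independent sets. Such a set contains at most $\chi$ members of any crowd.

Call two distributions *$\rho$-close* if their Rényi divergences of each order $a>1$, in both directions, are at most $\rho a$.

**Fact 3** ([BS16])**.**

1. If $Z\approx_{\eta,0}Z'$, then $Z$ and $Z'$ are $\eta^2/2$-close.
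2. Gaussians with covariance $\sigma^2I$ and means at distance $r$ are $r^2/(2\sigma^2)$-close.
3. If the $j$-th steps of two processes are $\rho_j$-close given any common history, then their transcripts are $\sum_j\rho_j$-close.
4. If $Z$ and $Z'$ are $\rho$-close, then $Z\approx_{\rho+2\sqrt{\rho\ln(1/\delta)},\,\delta}Z'$ for all $\delta\in(0,1)$.

## 3 Crowd Filters – A New Privacy Primitive

A *filter* is a randomized map $F$ with $F(D)\subseteq D$. The records of $D\setminus F(D)$ are *suppressed*. The output of a filter consists of real records and is never published. We ask that whenever a record is kept, a suppressed neighbor could plausibly have been kept in its place.

**Definition 4** (Crowd filter)**.** Let $\gamma\in(0,1]$. A filter $F$ is a **$(\gamma,\delta)$-crowd filter** for $G$ if, for all $D$ and $t$, the set $K'=F(D+t)$ can be coupled with a set $K^*\subseteq D$ so that:

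1. $K^*\approx_{\gamma,\delta}F(D)$.
2. With probability at least $1-\delta$, either $K^*=K'$, or $t\in K'$ and $K^*=K'-t+y$ for some neighbor $y\in D\setminus K'$ of $t$.

**Proposition 5** (Crowd Filter + Blending $\Rightarrow$ Differential Privacy)**.** *Let $F$ be a $(\gamma,\delta)$-crowd filter for $G$, and let $San$ $(\epsilon,\delta_0)$-respect $G$. Then $San\circ F$ is $(\epsilon+\gamma,\ 3\delta_0+(3+e^\epsilon)\delta)$-differentially private.*

*Proof.* Fix an event, and let $a'$, $a^*$ and $a$ be its probabilities under $San(K')$, $San(K^*)$ and $San(F(D))$. The second condition gives $a'\le e^\epsilon a^*+\delta_0+\delta$, and the same with $a'$ and $a^*$ exchanged. The first gives $a^*\le e^\gamma a+\delta$, and the same with $a^*$ and $a$ exchanged. Hence
$$a'\le e^{\epsilon+\gamma}a+\delta_0+(1+e^\epsilon)\delta,\qquad a\le e^{\epsilon+\gamma}a'+e^\gamma\delta_0+(1+e^\gamma)\delta.$$
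The claim follows since $e^\gamma<3$. □

**What Must Be Suppressed.** Independent sets and small databases cannot be preserved.

**Proposition 6.**

1. *Let $F$ be any filter such that $San\circ F$ is $(\epsilon+\gamma,\delta)$-differentially private whenever $San$ $(\epsilon,0)$-respects $G$. If $D$ is an independent set, then each $t\in D$ is kept with probability at most $e^{\gamma-\epsilon}+2\delta$.*
2. *If $F$ is a $(\gamma,\delta)$-crowd filter and $|D|\le\gamma^{-1}\ln(1+\gamma/(8\delta))$, then $F(D)=\emptyset$ with probability at least $1/2$.*

*Proof.* For the first part, let $\ell(K)$ be $0$ if $K$ contains the value $t$. Otherwise let it be $1$ if $K$ contains a value related to $t$, and $2$ if it does not. Let $San(K)$ be a bit that equals $1$ with probability $\frac12e^{-\epsilon\ell(K)}$. Exchanging related records changes $\ell$ by at most one, and $2-e^{-\epsilon}\le e^\epsilon$, so $San$ $(\epsilon,0)$-respects $G$. Comparing $D$ with $D-t$ gives
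$$\tfrac12\Pr[t\in F(D)]\le\tfrac12e^{\epsilon+\gamma}e^{-2\epsilon}+\delta.$$

For the second part, Proposition 5 shows that $|F(\cdot)|$ is $(\gamma,4\delta)$-differentially private. Adding the records one at a time to the empty database gives $\Pr[F(D)\neq\emptyset]\le4\delta(e^{\gamma|D|}-1)/\gamma\le1/2$. □

A filter that suppresses a $\chi$-colorable set loses at most $\chi\alpha$ records, where $\alpha$ is the size of the largest independent set in $D$. For $\epsilon\ge\gamma+1$ and small $\delta$, every filter as in part 1 loses $\Omega(\alpha)$ records in expectation on some sub-database of $D$. In this sense our filter is optimal up to a factor $O(\chi)$.

### 3.1 An Example Where Partitions Fail

Let $H$ be an $n$-regular graph on $X$ whose eigenvalues, other than the top one, have absolute value at most $2\sqrt n$. For infinitely many $n$, there are such graphs with $|X|$ arbitrarily large [LPS88]. Relate two values if they have a common neighbor in $H$. The neighborhood $D_v$ of each vertex $v$ is then a crowd of size $n$.

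**Proposition 7.** *Fix any partition of $X$ into cells of size at most $|X|/n$, and suppress the cells containing fewer than $k$ records. For uniformly random $v$, the expected fraction of $D_v$ that survives is at most $5/k$.*

*Proof.* For each cell $B$, the eigenvalue bound gives
$$\sum_v|D_v\cap B|^2\le n^2|B|^2/|X|+4n|B|\le5n|B|.$$
At most $\sum_B|D_v\cap B|^2/k$ records of $D_v$ survive. The average of this over $v$ is at most $5n/k$. □

If $|X|\ge n^{2R+1}$, this covers every partition into cells of $G$-diameter at most $R$. By averaging, it also covers random partitions chosen independently of the data. Our filter keeps all but polylogarithmically many records of $D_v$.

### 3.2 Discussion of Composition

Crowd-blending privacy is not closed under composition [GHLP12]. Respecting a fixed relation is, by the usual composition theorems. One filtered database can therefore serve a whole sequence of releases, and $\gamma$ is paid once. The suppressed records can be used too.

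**Proposition 8.** *Let $F$ be a $(\gamma,\delta)$-crowd filter for $G$. Let $San_1$ $(\epsilon_1,\delta_1)$-respect $G$, and let $San_2$ be $(\epsilon_2,\delta_2)$-differentially private. Draw $K=F(D)$ and release $(San_1(K),San_2(D\setminus K))$. This mechanism satisfies the conclusion of Proposition 5 with $\epsilon=\epsilon_1+\epsilon_2$ and $\delta_0=\delta_1+\delta_2$.*

*Proof.* In both cases of the second condition of Definition 4, the set $(D+t)\setminus K'$ is $D\setminus K^*$ together with one record, namely $t$ or $y$. The pairs released from $K'$ and from $K^*$ are thus $\approx_{\epsilon,\delta_0}$. The rest of the proof of Proposition 5 is unchanged. □

Here $San_2$ may itself filter with a coarser relation. In this way dense regions can be treated at a fine resolution and sparse regions at a coarse one.

## 4 Privately Computing Lipschitz Functions in Any Metric Space

In this section $(X,\mathrm{dist})$ is any metric space, and $x\sim y$ means $\mathrm{dist}(x,y)\le r$. Fix $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Let $F$ be the filter of Theorem 11 with $\gamma=\epsilon$, and let $\chi=O(\epsilon^{-2}\log^6(N/\delta))$ be its loss per crowd.

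A *Lipschitz query* is a map $f$ from databases to $\mathbb R^d$ such that $\|f(K+x)-f(K+y)\|_2\le\mathrm{dist}(x,y)$ always holds. Examples are the sum of a 1-Lipschitz function of the records, the optimal $k$-median cost, and half the length of the shortest tour.

**Proposition 9.** *Draw $K=F(D)$ once. Answer each of $T$ adaptively chosen Lipschitz queries $f$ with $f(K)+\mathcal N(0,\sigma^2I)$, where $\sigma=2r\sqrt{T\ln(1/\delta)}/\epsilon$. This mechanism is $(2\epsilon,9\delta)$-differentially private. With probability at least $1-\delta$, the set $K$ omits at most $\chi$ records from each set of diameter at most $r$.*

*Proof.* Fix the analyst. By Fact 3, exchanging related records gives transcripts that are $\epsilon^2/(8\ln(1/\delta))$-close. So the transcript, as a function of $K$, $(\epsilon,\delta)$-respects $G$. Now apply Proposition 5 and Theorem 11. □

**Example** (Clustered data)**.** Suppose all but $u$ records lie in $Q$ sets of diameter $r$, and each query sums a 1-Lipschitz function with values in $[0,1]$. With probability $1-2\delta$, every answer is within $u+Q\chi+O(\sigma\sqrt{\log(T/\delta)})$ of the sum over the *whole* database. The cost of suppression does not grow with $T$. Proposition 9 applies equally to gradient descent, whenever the gradient is Lipschitz in the record.

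For the second application, a *mask* [AL22] is a randomized map $Mask$ on $X$ with two properties. First, $Mask(x)\approx_{\epsilon,\delta}Mask(y)$ whenever $x\sim y$. Second, $\mathrm{dist}(Mask(x),x)\le\Delta$ with probability at least $1-\beta$. We use it within sample-and-aggregate [NRS07].

**Proposition 10.** *Suppose an estimator, given a batch of samples, lands within $r/2$ of a target with probability at least $p$. Run it on $N$ independent batches, filter the estimates, and release the multiset of independently masked survivors. This is $(2\epsilon,9\delta)$-differentially private with respect to adding or removing a batch. If $Np>\max\{2\chi,8\ln(1/\beta)\}$, then with probability at least $1-2\beta-\delta$ some released point is within $r/2+\Delta$ of the target.*

*Proof.* Releasing the masked multiset $(\epsilon,\delta)$-respects $G$, which gives privacy. The successful estimates form a crowd. By a Chernoff bound, it has more than $\chi$ members except with probability $\beta$. Except with probability $\delta$, one of them survives, and its mask is accurate except with probability $\beta$. □

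Thus $\widetilde O(1/(p\epsilon^2))$ batches suffice, and the reduction runs in polynomial time.

## 5 Our Main Theorem

**Theorem 11** (Every Relation Has a Crowd Filter)**.** *Let $G$ be any blending relation, $\gamma\in(0,1]$ and $\delta\in(0,1/2]$. There is a $(\gamma,\delta)$-crowd filter $F$ for $G$ such that, for every database $D$, with probability at least $1-\delta$ the set $D\setminus F(D)$ is $\chi$-colorable, where*
$$\chi=O\!\left(\frac{\log^6(N/\delta)}{\gamma^2}\right).$$
*The hidden constant is absolute. Given the graph of $D$, the filter runs in time polynomial in $N$, $1/\gamma$ and $\log(1/\delta)$.*

Throughout the proof, let
$$L=\lceil40\ln(N/\delta)\rceil,\qquad k_0=1600L^5/\gamma^2,\qquad\kappa=2400L/\gamma^2.$$
Note that $L\ge56$ and $N\le\delta e^{L/40}$.

We first define the scores and prove two lemmas about them. We then describe the filter and prove three lemmas, one for utility and two for privacy.

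**The Scores.** Let $A$ be a database and $k\ge1$. Sums over $xy$ range over the edges of $A$, each counted once. The vector of *loads* $s\in\mathbb R^A$ is the minimizer of
$$\frac12\sum_xs_x^2+\frac1k\sum_{xy}e^{-s_x-s_y}.$$
Give each edge the weight $M_{xy}=e^{-s_x-s_y}/k$, and put $M_{xy}=0$ for non-edges. The vector of *densities* $\lambda\in\mathbb R^A$ is the minimizer of
$$\Psi(\lambda)=\frac12\sum_x\lambda_x^2-\sum_{xy}M_{xy}\min\{\lambda_x,\lambda_y\}.$$
Both objectives are 1-strongly convex, so the minimizers exist and are unique.

**Lemma 12** (Properties of the scores)**.**

1. *For each $x$, we have $s_x=\sum_yM_{xy}$ and $0\le s_x\le L$.*
2. *The records with $s_x\le2$ induce a graph of maximum degree at most $110k$.*
3. *Each $x$ has at least $k\lambda_x$ neighbors $y$ with $\lambda_y\ge\lambda_x$.*
4. *At least half of the records satisfy $\lambda_x\ge1/4$ or $s_x\le1$.*

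*Proof.* The identity in part 1 says that the gradient of the first objective vanishes. It implies $s_x\ge0$, so $M_{xy}\le1/k$ and $s_xe^{s_x}\le N$. Hence $s_x\le\max\{1,\ln N\}\le L$.

An edge between two records of load at most $2$ has weight at least $e^{-4}/k$. Each such record therefore lies on at most $2e^4k\le110k$ such edges. This is part 2.

Since $0$ is a subgradient of $\Psi$ at $\lambda$, each edge weight can be split as $M_{xy}=f_{xy}+f_{yx}$, with nonnegative parts, so that
$$\lambda_x=\sum_yf_{xy},\qquad\text{and}\qquad f_{xy}>0\ \text{ only if }\ \lambda_x\le\lambda_y.$$
Part 3 follows because $f_{xy}\le1/k$.

Finally, let $U=\{x:\lambda_x<1/4\}$. An edge that meets $U$ gives all of its weight to records in $U$. Therefore $\sum_{x\in U}s_x\le2\sum_{x\in U}\lambda_x\le|U|/2$. So at least half of $U$ has load at most $1$, which proves part 4. □

The next lemma bounds the effect of one record on all other scores, whatever its degree. The reason is that a record with many edges receives a small weight on each, so its weights form a short vector. Strong convexity then keeps the disturbance from growing as it spreads.

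**Lemma 13** (Stability of the scores)**.** *Let $s,M,\lambda$ be computed from $A$, and $s',M',\lambda'$ from $A+t$. Then*
$$\sum_{x\in A}(s'_x-s_x)^2\le\frac1k\qquad\text{and}\qquad\sum_{x\in A}(\lambda'_x-\lambda_x)^2\le\frac Lk.$$

*Proof.* All vectors below are restricted to $A$, and norms are Euclidean. Let $b_x=M'_{xt}$. These numbers sum to $s'_t$, and each is at most $e^{-s'_t}/k$. Thus
$$\|b\|^2\le s'_te^{-s'_t}/k\le1/k.\tag1$$
Let $u=s'-s$. By Lemma 12, $u_x=b_x+\sum_{y\in A}(M'_{xy}-M_{xy})$. Multiply by $u_x$ and sum over $x$. Since $u_x+u_y=-\ln(M'_{xy}/M_{xy})$ on each edge of $A$, we obtain
$$\|u\|^2+J=\langle b,u\rangle,\qquad\text{where }J=\sum_{xy}(M'_{xy}-M_{xy})\ln\frac{M'_{xy}}{M_{xy}}\ge0.$$
Hence $\|u\|\le\|b\|$, which gives the first claim. Also $J\le\|b\|\|u\|-\|u\|^2\le\|b\|^2/4$.

Let $c_x=\sum_{y\in A}|M'_{xy}-M_{xy}|$. For positive $a,a'$ we have $(a'-a)\ln(a'/a)\ge2(a'-a)^2/(a'+a)$. We also have $\sum_{y\in A}(M'_{xy}+M_{xy})\le2L$. By the Cauchy–Schwarz inequality,
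$$\|c\|^2\le4L\sum_{xy}\frac{(M'_{xy}-M_{xy})^2}{M'_{xy}+M_{xy}}\le2LJ\le\frac L{2k}.\tag2$$

Fix the coordinate of $t$ at $\lambda'_t$. Then $\lambda'$ minimizes the 1-strongly convex function $\Psi+\Gamma$ on $\mathbb R^A$, where
$$\Gamma(z)=-\sum_{xy}(M'_{xy}-M_{xy})\min\{z_x,z_y\}-\sum_xb_x\min\{z_x,\lambda'_t\}.$$
Strong convexity gives
$$\Psi(\lambda')-\Psi(\lambda)\ge\tfrac12\|\lambda'-\lambda\|^2,\qquad(\Psi+\Gamma)(\lambda)-(\Psi+\Gamma)(\lambda')\ge\tfrac12\|\lambda'-\lambda\|^2.$$
Adding these, we get
$$\|\lambda'-\lambda\|^2\le\Gamma(\lambda)-\Gamma(\lambda')\le\sum_x(b_x+c_x)|\lambda'_x-\lambda_x|.$$
By (1) and (2), $\|\lambda'-\lambda\|\le\|b\|+\|c\|\le(1+\sqrt{L/2})/\sqrt k\le\sqrt{L/k}$. □

**The Filter.** Let $I=\lceil\log_2N\rceil$. The filter runs phases $i=I,I-1,\dots,0$, and phase $i$ uses $k=k_i=2^ik_0$. At the start of phase $I$, all records are *active*. At the start of each later phase, the active records are those deferred in the preceding phase.

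A phase consists of $L$ rounds. In each round, the filter computes $s$ and $\lambda$ for the set of active records. Each active record $x$ then independently receives one of four outcomes, where $z_+=\max\{z,0\}$:

- it is *kept* with probability $w_x=\frac14\exp\left(-8L(\frac14-\lambda_x)_+\right)$;
- it is *deferred* with probability $v_x=\frac14\exp\left(-L(s_x-1)_+\right)$;
- it is *dropped* with probability $q=\kappa/k$;
- otherwise it stays active.

Since $q\le1/4$, the last outcome has probability at least $1/4$. Kept and dropped records take no further part. Records still active when a phase ends are discarded, as are records deferred in phase $0$. The output $F(D)$ is the set of kept records. There are at most $L^2$ rounds in all.

The dropped records will serve as the stand-ins required by Definition 4. Large crowds are handled in early phases, where $q$ is small, so they supply enough stand-ins without losing many members.

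**Lemma 14** (The suppressed set has few colors)**.** *With probability at least $1-\delta/2$, the set $D\setminus F(D)$ is $O(L^6/\gamma^2)$-colorable.*

*Proof.* By part 4 of Lemma 12, in each round at least half of the active records become inactive with probability at least $1/4$. The expected number of active records thus shrinks by a factor $7/8$ per round. Except with probability $NL(7/8)^L$, no phase ends with an active record.

Except with probability $NL^2e^{-L}$, no record of load above $2$ is ever deferred. In that case, by part 2 of Lemma 12, the records deferred in phase $i$ split into $L$ parts, one for each round, each inducing maximum degree at most $110k_i$. Greedy coloring uses at most $L(110k_0+1)$ colors for the records deferred in phase $0$.

It remains to color the dropped records. Condition on the phases before phase $i$, and assume that they deferred no record of load above $2$. The input to phase $i$ then consists of at most $L$ parts of maximum degree at most $220k_i$. For $i=I$ this holds because $k_I\ge N$.

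The probability $q$ does not depend on the scores, so we may toss all the drop coins of the phase in advance. Mark a record if any of its $L$ coins says to drop it. The marks are independent, each has probability at most $L\kappa/k_i$, and every dropped record is marked. A record has at most $220L\kappa$ marked neighbors in its part in expectation. By a Chernoff bound, it has more than $440L\kappa$ with probability at most $e^{-L}$. So, except with probability $NLe^{-L}$, the dropped records of all phases need at most $L^2(440L\kappa+1)$ colors.

The total number of colors is $O(L^6/\gamma^2)$. The failure probabilities sum to at most $NL(7/8)^L+2NL^2e^{-L}\le\delta/2$. □

We turn to privacy. Fix $D$ and $t$, and number the rounds consecutively. A *history* $h$ lists the outcomes of the records of $D$ in all rounds. The outcomes before round $j$ determine the set $A_j$ of records of $D$ that are active in round $j$. In that round, unprimed quantities are computed from $A_j$ and primed quantities from $A_j+t$. Let $P$ be the distribution of the history when the filter runs on $D$.

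The *real run* is the run of the filter on $D+t$. In the *hybrid run*, the record $t$ uses the primed probabilities whenever it is active, but the records of $D$ always use the unprimed ones. So $t$ has no effect on the other records, and the history of the hybrid run has distribution $P$.

**Lemma 15** (One record barely affects the others)**.** *The lists of all outcomes, including those of $t$, in the real run and the hybrid run are $\approx_{\gamma/2,\,e^{-L}}$.*

*Proof.* Fix the outcomes before some round. If $t$ is inactive, the round has the same distribution in both runs. If $t$ is active, its own outcome still does. For an active record $x\in D$, let
$$\eta_x=8L|\lambda'_x-\lambda_x|+L|s'_x-s_x|.$$
Then $|\ln(w'_x/w_x)|+|\ln(v'_x/v_x)|\le\eta_x$. These four probabilities are at most $1/4$, so the probability of staying active changes by at most $\eta_x/4$. It is at least $1/4$ in both runs, so its logarithm changes by at most $\eta_x$. The two outcome distributions of $x$ are therefore $\approx_{\eta_x,0}$. By Lemma 13,
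$$\sum_x\eta_x^2\le81L^3/k.\tag3$$
Outcomes within a round are independent. By Fact 3, the two runs are $\rho$-close for
$$\rho=\sum_{i=0}^I L\cdot\frac{81L^3}{2k_i}\le\frac{81\gamma^2}{1600L}.$$
Finally, $\rho+2\sqrt{\rho L}\le\rho+0.45\gamma\le\gamma/2$. □

We now choose the stand-in for $t$. Call round $j$ *crowded* if $\lambda'_t\ge1/8$. This depends only on $A_j$, and is defined whether or not $t$ is active. In a round that is not crowded, $w'_t\le e^{-L}$. In a crowded round, let
$$Y_j=\{y\in A_j:\ y\sim t\text{ and }\lambda'_y\ge\lambda'_t\},\qquad m_j=|Y_j|.$$
Part 3 of Lemma 12 gives $m_j\ge k/8$. For $y\in Y_j$ we have $w'_y\ge w'_t$, and (3) gives $\eta_y\le\ln2$. Writing $q_j$ for the drop probability of the round, we have
$$m_j\ge200L^5/\gamma^2,\qquad q_jm_j\ge300L/\gamma^2,\qquad w_y\ge w'_t/2\ \text{ for all }y\in Y_j.\tag4$$

In either run, let $H$ be the history, and define a modified history $H^*$ as follows. Suppose $t$ is kept in a crowded round $j$, and at least one member of $Y_j$ is dropped in that round. Then choose one such member uniformly at random and change its outcome to "kept". In all other cases, let $H^*=H$.

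The idea of the last lemma is that this change is invisible to later rounds, since kept and dropped records both leave the process. We can therefore compute the likelihood ratio of $H^*$ explicitly and show that it concentrates near $1$. The delicate case is when members of $Y_j$ are rarely kept, so that an extra one would stand out. By (4), the record $t$ is then rarely kept as well.

**Lemma 16** (The stand-in goes unnoticed)**.** *In the hybrid run, $H^*\approx_{\gamma/2,\,5NL^2e^{-L}}P$.*

*Proof.* All sums over $j$ are over crowded rounds. Given $H=h$, let $\theta_j$ be the probability that $t$ is kept in round $j$. It depends only on $A_1,\dots,A_j$, and it satisfies $\theta_j\le w'_t$ and $\sum_j\theta_j\le1$. Let $Z_j$ be the number of members of $Y_j$ dropped in round $j$, and let
$$S_j=\sum_{y\in Y_j\text{ kept in round }j}\frac{\theta_j}{w_y}.$$

Suppose $y\in Y_j$ is kept in round $j$ of $h$. Let $h^y$ be the history in which $y$ is dropped instead. It has the same active sets as $h$, and so the same $\theta_j$ and $Y_j$. It has probability $P(h)q_j/w_y$, and it drops $Z_j(h)+1$ members of $Y_j$ in round $j$. The histories $h^y$ are exactly those that can be changed into $h$. Therefore
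$$\Pr[H^*=h]=P(h)\Lambda(h)+\xi(h),\qquad\text{where }\Lambda=1-\sum_j\theta_j+\sum_j\frac{q_jS_j}{Z_j+1}.\tag5$$
Here $\xi(h)$ is the probability that $H=h$ and $t$ is kept in a crowded round with $Z_j=0$.

By (4), $(1-q_j)^{m_j}\le e^{-L}$, so $\sum_h\xi(h)\le L^2e^{-L}$. Also by (4), each term of $S_j$ is at most $2$. Since $q_j\le1/4$ and each record is kept at most once, $0\le\Lambda\le1+|D|/2\le N$.

Now draw the history from $P$, and condition on the outcomes before a crowded round $j$. The variable $S_j$ is a sum of $m_j$ independent variables in $[0,2]$, each with mean $\theta_j$. The variable $Z_j$ is binomial with mean $q_jm_j$. By (4) and the Hoeffding and Chernoff bounds, except with probability $4e^{-L}$,
$$\left|\frac{S_j}{m_j}-\theta_j\right|\le\sqrt{\frac{2L}{m_j}}\le\frac{\gamma}{10L^2}\qquad\text{and}\qquad|Z_j-q_jm_j|\le\frac{\gamma}{10}q_jm_j.$$
The second inequality gives $|Z_j+1-q_jm_j|\le\gamma q_jm_j/9$, so $q_jm_j/(Z_j+1)$ is within $\gamma/8$ of $1$. Hence
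$$\left|\frac{q_jS_j}{Z_j+1}-\theta_j\right|\le\frac{\gamma\theta_j}8+\frac98\cdot\frac{\gamma}{10L^2}.$$
Summing over at most $L^2$ rounds, we find that $|\Lambda-1|\le\gamma/4$ outside a set of $P$-probability at most $4L^2e^{-L}$. By (5), every set $E$ of histories satisfies
$$\Pr[H^*\in E]\le(1+\gamma/4)P(E)+4NL^2e^{-L}+L^2e^{-L}$$
and
$$P(E)\le\frac{\Pr[H^*\in E]}{1-\gamma/4}+4L^2e^{-L}.$$
Both multiplicative factors are at most $e^{\gamma/2}$. □

*Proof of Theorem 11.* In the real run, let $K'=F(D+t)$, and let $K^*$ be the set of records kept in $H^*$. The history $H^*$ is obtained from the outcomes by the same rule in both runs. Lemmas 15 and 16 therefore give
$$K^*\approx_{\gamma,\,10NL^2e^{-L}}F(D).$$
The second condition of Definition 4 can fail in only two ways. Either $t$ is kept in a round that is not crowded, or some crowded round $j$ drops no member of $Y_j$. Together these have probability at most $2L^2e^{-L}$. Both error terms are below $\delta/2$, so $F$ is a crowd filter. Lemma 14 gives the bound on $\chi$.

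The filter solves at most $2L^2$ strongly convex programs, each in at most $N$ variables and with its minimizer in $[0,L]^A$. The ellipsoid method solves them to exponentially small error in polynomial time. The last step in the proof of Lemma 13 shows that small errors in $M$ cause proportionally small errors in $\lambda$. The filter can thus be implemented within total variation distance $e^{-L}$, and the remaining slack of $\delta/2$ absorbs this error. □

### 5.1 Our Main Theorem Extended to Sampled Data

Let $Sam(\mathcal P,\pi)$ include each member $x$ of a population $\mathcal P$ independently with probability $\pi(x)$, and suppose $|\mathcal P|\le N$. *Zero-knowledge privacy* [GLP11, GHLP12] with respect to this sampling asks that, for each $t\in\mathcal P$, an adversary's output can be simulated from $Sam(\mathcal P-t,\pi)$, the population size and its auxiliary input. The standard amplification argument gives this guarantee for every $\pi$, with no restriction on its bias.

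**Corollary 17** (Sampling + Crowd Filter + Blending $\Rightarrow$ Zero-Knowledge Privacy)**.** *Let $F$ be the filter of Theorem 11, let $San$ respect $G$, and let $(\epsilon',\delta')$ be the parameters given by Proposition 5. Let $p=\sup_x\pi(x)$. Then $San(F(Sam(\cdot,\pi)))$ is $(\ln(1-p+pe^{\epsilon'}),\,p\delta')$-zero-knowledge private with respect to $Sam(\cdot,\pi)$.*

*Proof.* The simulator applies $San\circ F$ to its sample and runs the adversary. Fix an event. Let $a$ be its simulated probability, and let $a'$ be its probability when $t$ is added to the sample. Its true probability is $\bar a=(1-p_t)a+p_ta'$, where $p_t=\pi(t)$. Differential privacy gives
$$(1-p_t+p_te^{-\epsilon'})a-p_te^{-\epsilon'}\delta'\le\bar a\le(1-p_t+p_te^{\epsilon'})a+p_t\delta'.$$
The coefficient of $a$ on the left is at least $e^{-\epsilon'}$, and by convexity it is at least $1/(1-p_t+p_te^{\epsilon'})$. So $a\le(1-p_t+p_te^{\epsilon'})\bar a+p_t\delta'$ as well. □
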